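# Static Gains for Dynamic Consensus: A Complexity Dichotomy and a Global Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the complexity of finding one static gain that brings identical discrete-time linear agents to consensus. Fix a communication graph with a spanning tree and a real Laplacian spectrum. If its nonzero eigenvalues coincide, the problem is ordinary stabilization. In every other case, deciding whether a consensus gain exists is proved to be NP-hard, already for controllable single-input agents. This covers every connected undirected graph that is not complete, from three agents on a path to a complete graph with one edge removed. On each such graph, the set of consensus gains can have exponentially many components. The optimal linear quadratic consensus cost is NP-hard to approximate within exponential factors, even when the agents are fully actuated and a consensus gain is supplied. In the positive direction, a federated scheme is given that finds a consensus gain whenever one with a fixed stability margin exists, by solving quasi-polynomially many least-squares problems. It needs no bound on the spectral spread, and it applies to all controllable single-input agents and to an explicit class of multi-input agents.

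## 1 Introduction

The first question about a network of identical linear agents is whether any common feedback gain can synchronize it. In continuous time, a spanning tree and a stabilizable agent suffice [2]. In discrete time, one gain $K$ must make $A-\lambda BK$ Schur stable at every nonzero Laplacian eigenvalue $\lambda$, and this can be impossible. You and Xie [3] solved the problem on undirected graphs for controllable single-input agents with no eigenvalue inside the unit circle. A gain then exists exactly when $|\det A|<(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. For general agents, the available designs rest on sufficient conditions, usually obtained from a Riccati equation and a scalar coupling gain [5–7]. Dynamic filters relax these conditions [4], and so can stable modes of the agent itself (Example 1).

Direct optimization of the gain is a natural response to this conservatism. Gradient descent on the convergence rate is used in [8]. Babazadeh [1] minimizes the average of the modal LQR costs by federated policy gradients, building on gradient dominance [9] and discount annealing [10]. The method succeeds on examples where the Riccati-based designs fail. Its guarantee, however, requires the spectral spread to be small relative to the cost matrices of the agent. This leaves open whether some efficient method finds a consensus gain whenever one exists, at least on sufficiently well-connected graphs.

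Related problems are known to be difficult. A gain shared by two plants with opposite input matrices can have a spurious local minimum [11], and decentralized stabilizing gains can form exponentially many components [12]. Stabilization with bounded gains and simultaneous stabilization by static output feedback are NP-hard [13, 14]. Unconstrained static output feedback was recently shown to be NP-hard as well [15–17], even with one input [18]. Those reductions rely on an output matrix, gain bounds, or a list of freely chosen plants. None of these is available in the consensus problem, where the whole state is fed back, the gain is unconstrained, and the modal plants differ only by scalars prescribed by the graph.

The contributions are as follows.

- **(i)** The graphs considered in [1] are classified completely (Theorem 2). Existence of a consensus gain is decidable in polynomial time if $\lambda_2=\lambda_N$, and is NP-hard otherwise. Unless $\mathrm P=\mathrm{NP}$, the criterion of [3] therefore has no efficiently checkable extension to all single-input agents.
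- **(ii)** On each graph with $\lambda_2<\lambda_N$, the optimal cost of [1] is NP-hard to approximate, even from a given consensus gain (Theorem 3). Hence no bound on the graph alone that permits a nonzero spread makes this optimization tractable.
- **(iii)** A global approximation scheme is given that works on every such graph (Theorem 4). Its multi-input case rests on a lemma showing that one static gain can assign the entire root locus to any accuracy (Lemma 2).

As in [17], the reduction combines approximate binary choices with a weighted-sum test. The new step is to produce both from the eigenvalues of a single agent. The approximation scheme combines the central-polynomial idea of [19] with Barvinok's truncation of the logarithm of a zero-free polynomial [20].

*Notation:* The spectral radius is $\rho(\cdot)$, and $e_j$ is the $j$-th unit vector. A polynomial is Hurwitz (resp., Schur) if all its zeros lie in the open left half-plane (resp., open unit disc). The sum of the absolute values of the coefficients of $f$ is $\|f\|_1$. Constants in $O(\cdot)$ are absolute. The notation $X=O^*(Y)$ means $|X|\le 2^{\mathrm{poly}(\mathsf b)}Y$, where $\mathsf b$ is the bit length of the input to a reduction and the polynomial depends only on data that are held fixed, such as the graph.

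## 2 Problem Formulation

Consider $N\ge2$ agents on a graph $\mathcal G$ with nonnegative rational weights $a_{ij}$ and Laplacian $\mathcal L$,

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=-K\sum_j a_{ij}\big(x_i(k)-x_j(k)\big),$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$. The graph hypotheses are those of [1].

**Assumption 1.** The graph has a spanning tree and a real Laplacian spectrum, ordered as $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

Triangularizing $\mathcal L$ shows that $x_i-x_j\to0$ for all $i,j$ and all initial states exactly when

$$r(K):=\max_{2\le i\le N}\rho(A-\lambda_iBK)<1 .$$

The set of these *consensus gains* is denoted by $\mathcal K(A,B)$. For $Q,R\succ0$ and $K\in\mathcal K(A,B)$, the consensus cost of [1] is

$$J_{\rm con}(K)=\frac1{N-1}\sum_{i=2}^N\operatorname{Tr}P^i,\qquad P^i=Q+K^TRK+(A-\lambda_iBK)^TP^i(A-\lambda_iBK).\tag{1}$$

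As for a single LQR cost, its sublevel sets are compact subsets of $\mathcal K(A,B)$. Its minimum is denoted by $J^*_{\rm con}$.

The *consensusability problem on $\mathcal G$* asks whether $\mathcal K(A,B)\neq\emptyset$ for a rational pair $(A,B)$ written in binary. In Section 3 the graph is fixed and is not part of the input. The $\lambda_i$ are then fixed algebraic numbers, computable to any number of bits in polynomial time. When $\lambda_2<\lambda_N$, define

$$\zeta=\frac{\lambda_N+\lambda_2}{\lambda_N-\lambda_2}>1,\qquad A_\star=\operatorname{diag}(\zeta,-1,\dots,-1).$$

The following classical result is used [21, Ch. XV].

**Hermite–Biehler theorem.** Let $f(s)=E(-s^2)+sG(-s^2)$, where $E,G$ are real polynomials of degree at most $D$, and let $f$ be positive at some point of $(0,\infty)$. Then $f$ is Hurwitz of degree $2D+1$ if and only if $E(0)>0$, $G(0)>0$, $G$ has $D$ positive zeros $\tau'_1<\dots<\tau'_D$, and $(-1)^kE(\tau'_k)>0$ for every $k$. In that case all coefficients of $f$ are positive, and $E$ has one zero in each of $(0,\tau'_1),\dots,(\tau'_{D-1},\tau'_D)$.

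## 3 Hardness of Consensus Design via Real-Rooted Interpolation

### 3.1 An interpolation problem

An *interpolation instance* consists of rational numbers $C>0$ and $\theta\in(0,1)$, rational nodes $0<t_1<\dots<t_\ell\le2$, and intervals $[\underline f_j,\overline f_j]$ with rational endpoints. Put $D=2\ell$. For $x\in[0,\infty)^D$, let

$$F_x(t)=\prod_{i=1}^D(1-x_it).$$

For real $\vartheta$, define

$$\mathcal F(\vartheta)=\Big\{F_x:\ \sum_ix_i\le C+\vartheta,\quad \underline f_j-\vartheta\le F_x(t_j)\le\overline f_j+\vartheta\ \text{ for all } j\Big\}.$$

Thus $\mathcal F(-\theta)$ contains the solutions with margin $\theta$, and $\mathcal F(\theta)$ those with error at most $\theta$.

For positive integers $w_1,\dots,w_d$, let $\Omega=\{\omega\in\{\pm1\}^d:\sum_k\omega_kw_k=0\}$. Deciding whether $\Omega\ne\emptyset$ is the NP-complete PARTITION problem [22].

**Lemma 1.** From $w_1,\dots,w_d$ one can compute in polynomial time an interpolation instance with $\ell=3d+1$ for which there is a locally constant map $\Psi:\mathcal F(\theta)\to\Omega$ with $\Psi(\mathcal F(-\theta))=\Omega$. In particular, $\mathcal F(\theta)$ is empty if $\Omega$ is empty.

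Appendix A contains the proof.

### 3.2 Embedding the problem in one agent

The agent constructed next has one real mode near $\zeta$ and $D$ nearly undamped oscillators. The real mode uses up almost all the available gain margin. After a Cayley transform, this forces the closed-loop polynomial at $\lambda_N$ to be close to some $F_x(-s^2)$. At the other Laplacian eigenvalues, each oscillator tests one linear inequality on $F_x$.

**Theorem 1.** Let Assumption 1 hold with $\lambda_2<\lambda_N$, and fix a rational $\kappa\in(0,1)$. From an interpolation instance one can compute in polynomial time a rational matrix $A$ of order $n=2D+1$, with $(A,e_1)$ controllable, such that:

(a) there is a continuous map $\Phi:\mathcal K(A,e_1)\to\mathcal F(\theta)$, and the closure of its image contains $\mathcal F(-\theta)$;

(b) $\|A-A_\star\|_2\le2\kappa$;

(c) if $\mathcal F(-\theta)\neq\emptyset$, then $J^*_{\rm con}=O^*(1)$ for $Q=I$ and $R=1$.

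*Proof:* The construction uses a small rational $\sigma>0$. Every $O^*$ bound below is uniform in $\sigma$, $x$ and $K$, except in Step 6, where $\sigma$ is already fixed. Each smallness requirement therefore has the form $\sigma\le2^{-\mathrm{poly}(\mathsf b)}$, and one $\sigma$ of polynomial bit length meets all of them.

*Step 1: One-sided constraints.* If $\sum_ix_i\le C$, then $|F_x'|\le C(1+3C)^D$ on $[0,3]$. Choose a rational $\iota\in(0,1)$ of polynomial bit length, smaller than the gaps between the nodes, with $\iota\, C(1+3C)^D\le\theta/4$. Set

$$\tau_{2j-1}=t_j,\quad \beta_{2j-1}=\overline f_j,\qquad \tau_{2j}=t_j+\iota,\quad\beta_{2j}=\underline f_j,$$

and define the slack

$$\Delta(F)=\min_{1\le k\le D}(-1)^k\big(F(\tau_k)-\beta_k\big).$$

Whenever $\sum_ix_i\le C$,

$$F_x\in\mathcal F(-\theta)\ \Rightarrow\ \Delta(F_x)\ge\tfrac34\theta,\qquad\quad \Delta(F_x)\ge-\tfrac34\theta\ \Rightarrow\ F_x\in\mathcal F(\theta).\tag{2}$$

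*Step 2: The agent.* Put $\mu_i=\lambda_N/\lambda_i-1$ for $i\ge2$. The set $\mathcal M$ of positive $\mu_i$ is nonempty. Let $\mu_-$ and $\mu_+$ be its least and greatest elements. With $\tau_0=0$ and $\beta_0=1$, define for $0\le k\le D$

$$v_k^*=\begin{cases}\beta_k/\mu_+&\text{if }(-1)^k\beta_k\ge0,\\ \beta_k/\mu_-&\text{otherwise.}\end{cases}$$

This choice gives

$$\max_{\mu\in\mathcal M}(-1)^k\mu v_k^*=(-1)^k\beta_k.\tag{3}$$

Compute rationals $v_k\in[v_k^*,v_k^*+\sigma^3]$. Let $V$ be the polynomial of degree at most $D$ with $V(\tau_k)=v_k$ for $0\le k\le D$, and let $U(t)=\prod_{k=1}^D(1-t/\tau_k)$. Both have coefficients of size $O^*(1)$. Define

$$\chi(s)=\frac c\sigma\,sU(-s^2)-V(-s^2),\qquad c=\frac{1+C\sigma^2+V(-\sigma^2)}{U(-\sigma^2)} .$$

Then $\chi(\sigma)=1+C\sigma^2$ and $c=1+1/\mu_++O^*(\sigma^2)$.

On polynomials of degree at most $n$, consider the linear bijection

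$$(\mathcal Cf)(z)=\frac{(z+1)^n}{\chi(\sigma)}\,f\Big(\sigma\frac{z-1}{z+1}\Big).$$

The coefficient of $z^n$ in $\mathcal Cf$ is $f(\sigma)/\chi(\sigma)$. Moreover, $f$ is Hurwitz of degree $n$ exactly when $\mathcal Cf$ is Schur of degree $n$. In particular, $a=\mathcal C\chi$ is monic. Write

$$a(z)=(z+1)^n-\sum_{k=1}^n\alpha_k(z+1)^{n-k}.$$

Let $A+I$ have first row $(\alpha_k\kappa^{1-k})_{k=1}^n$, subdiagonal entries $\kappa$, and zeros elsewhere. Then $A$ has characteristic polynomial $a$, and $(A,e_1)$ is controllable.

Coefficientwise, $\chi(\sigma w)=cw-v_0+O^*(\sigma^2)$. Since $1+2/\mu_+=\zeta$, it follows that

$$a(z)=(z+1)^{n-1}(z-\zeta)+O^*(\sigma^2).$$

Hence $\alpha_1=\zeta+1+O^*(\sigma^2)$ and $\alpha_k=O^*(\sigma^2)$ for $k\ge2$. This proves (b).

To a gain $K$, associate $q=\mathcal C^{-1}\det(zI-A+\lambda_Ne_1K)$. By pole placement, this is an affine bijection onto the real polynomials satisfying

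$$\deg q\le n,\qquad q(\sigma)=1+C\sigma^2.\tag{4}$$

With one input, the characteristic polynomial is affine in $\lambda$. Therefore

$$\det(zI-A+\lambda_ie_1K)=\frac{\lambda_i}{\lambda_N}\,\mathcal C(q+\mu_i\chi).$$

Thus $K$ is a consensus gain exactly when $q$ and all $q+\mu\chi$ with $\mu\in\mathcal M$ are Hurwitz of degree $n$. All these polynomials are positive at $\sigma$.

*Step 3: The test performed by the oscillators.* Let $q(s)=E(-s^2)+sG(-s^2)$ satisfy (4) and

$$\|E\|_1,\ \|G\|_1\le2(1+C)^D.\tag{5}$$

For $\mu\in\mathcal M$, the two Hermite–Biehler parts of $q+\mu\chi$ are

$$E-\mu V\qquad\text{and}\qquad\frac{\mu c}{\sigma}\Big(U+\frac{\sigma}{\mu c}G\Big).$$

The bracket is an $O^*(\sigma)$ perturbation of $U$. The zeros of $U$ are simple, and the reciprocals of the gaps $\tau_k-\tau_{k-1}$ are $O^*(1)$. For small $\sigma$, the bracket is therefore positive at $0$ and changes sign within $O^*(\sigma)$ of each $\tau_k$, $1\le k\le D$. This accounts for all its zeros $\tau'_k$. At these zeros,

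$$(E-\mu V)(\tau'_k)=E(\tau_k)-\mu v_k^*+O^*(\sigma).$$

Take $\sigma$ so small that this error is less than $\theta/4$. By (3) and the Hermite–Biehler theorem:

- **(T1)** If every $q+\mu\chi$, $\mu\in\mathcal M$, is Hurwitz of degree $n$, then $\Delta(E)\ge-\theta/4$.
- **(T2)** If $E(0)>\mu_+v_0$ and $\Delta(E)\ge\theta/4$, then every $q+\mu\chi$, $\mu\in\mathcal M$, is Hurwitz of degree $n$.

*Step 4: From a gain to an interpolant.* Let $K\in\mathcal K(A,e_1)$, and write $q=\sum_jq_js^j$. All $q_j$ are positive. So is the constant term of $q+\mu_+\chi$, which gives $q_0>\mu_+v_0\ge1$. By (4),

$$q_0+q_1\sigma+q_2\sigma^2\le1+C\sigma^2.$$

Consequently,

$$1<q_0\le1+C\sigma^2,\qquad q_1\le C\sigma,\qquad q_2\le C.$$

Applied to $q$, the Hermite–Biehler theorem gives $E=q_0F_x$ and $G=q_1F_{x'}$ with $0<x'_i<x_i$. Here $\sum_ix_i=q_2/q_0\le C$. Thus every consensus gain satisfies (5), and (T1) yields

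$$\Delta(F_x)\ge-\theta/4-O^*(\sigma^2)\ge-\theta/2.$$

By (2), $\Phi(K):=E/q_0$ belongs to $\mathcal F(\theta)$. This map is continuous.

*Step 5: From an interpolant to a gain.* By (2), every member of $\mathcal F(-\theta)$ is a limit of polynomials $F_x$ with

$$x_1>\dots>x_D>0,\qquad\sum_ix_i\le C-\theta/2,\qquad\Delta(F_x)\ge\theta/2.\tag{6}$$

For such an $x$, choose $x'$ with $x_1>x'_1>x_2>\dots>x_D>x'_D>0$. Set

$$q(s)=\nu\big(F_x(-s^2)+\sigma^2sF_{x'}(-s^2)\big),$$

with $\nu$ determined by (4). The interlacing makes $q$ Hurwitz of degree $n$. Expansion at $s=\sigma$ gives

$$\nu=1+\Big(C-\sum_ix_i\Big)\sigma^2+O^*(\sigma^3).$$

For small $\sigma$, it follows that $E(0)=\nu>1+\mu_+\sigma^3\ge\mu_+v_0$, that (5) holds, and that $\Delta(E)\ge\theta/4$. By (T2), the gain associated with $q$ is a consensus gain. Its image under $\Phi$ is $F_x$, which completes (a).

*Step 6: The cost.* If $\mathcal F(-\theta)\ne\emptyset$, rounding gives a rational $x$ of polynomial bit length satisfying (6), and $x'$ can be chosen likewise. The gain of Step 5 is then $K=\widetilde K/\lambda_N$, with $\widetilde K$ rational of polynomial bit length.

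Put $M_i=A-(\lambda_i/\lambda_N)e_1\widetilde K$. The determinant $\det(I-M_i\otimes M_i)$ is nonzero. It is the value, at the fixed algebraic number $\lambda_i/\lambda_N$, of a rational polynomial of polynomial degree and bit length. Its conjugates are $O^*(1)$, and multiplication by an integer of size $O^*(1)$ makes it an algebraic integer. The norm of a nonzero algebraic integer has modulus at least one, so the reciprocal of the determinant is $O^*(1)$. Cramer's rule applied to (1) now gives $J_{\rm con}(K)=O^*(1)$. ∎

### 3.3 The dichotomy and its consequences for policy optimization

**Theorem 2.** Fix a graph satisfying Assumption 1.

(a) If $\lambda_2=\lambda_N$, consensusability is decidable in polynomial time.

(b) If $\lambda_2<\lambda_N$, consensusability is NP-hard, even for controllable single-input agents.

(c) If $\lambda_2<\lambda_N$ and $d\ge2$ is even, some controllable single-input agent of order $12d+5$ has a set of consensus gains with at least $\binom d{d/2}$ connected components. For all $Q,R\succ0$, each component contains a local minimizer of $J_{\rm con}$.

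*Proof:* In (a), a gain exists exactly when $(A,B)$ is stabilizable. This is decided by a Kalman decomposition followed by a Lyapunov test on the uncontrollable part.

For (b), compose Lemma 1 with Theorem 1. The result is an agent of order $12d+5$ and a locally constant map $\Psi\circ\Phi:\mathcal K(A,e_1)\to\Omega$. This map is onto. Indeed, each $\omega\in\Omega$ equals $\Psi(F)$ for some $F\in\mathcal F(-\theta)$, and $F$ is a limit of points in the image of $\Phi$. Hence $\mathcal K(A,e_1)\ne\emptyset$ if and only if $\Omega\ne\emptyset$.

For (c), take $w_1=\dots=w_d=1$. The locally constant map then takes $\binom d{d/2}$ values. Each component is open, and the sublevel sets of $J_{\rm con}$ are compact, so $J_{\rm con}$ attains a local minimum in each component. ∎

For a connected undirected graph, $\lambda_2=\lambda_N$ forces $\mathcal L=\lambda_2(I-\mathbf 1\mathbf 1^T/N)$. Every incomplete such graph therefore falls under (b). Two cases are worth recording.

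- On the three-node path, it is NP-hard to decide whether one row vector $K$ makes both $A-e_1K$ and $A-3e_1K$ Schur stable.
- The complete graph with one edge removed has $\lambda_N/\lambda_2=N/(N-2)$. Hardness thus persists at eigenratios arbitrarily close to one.

The next result shows that a feasible starting point does not remove the difficulty.

**Theorem 3.** Fix a graph satisfying Assumption 1 with $\lambda_2<\lambda_N$, and an integer $p\ge1$. Let $B=Q=I_n$. Given a rational $A$, a rational diagonal $R\succ0$, a rational gain $K_0\in\mathcal K(A,I)$ and an integer $T_0$, it is NP-hard to distinguish

$$J^*_{\rm con}\le T_0\qquad\text{from}\qquad J^*_{\rm con}>2^{n^p}T_0 .$$

*Proof:* The gain $K_0$ is constructed first. Let $\bar\lambda=(\lambda_2+\lambda_N)/2$, choose $\delta>0$ with $\lambda_N^2\delta^2<1-1/\zeta$, and put

$$K_\star=A_\star/\bar\lambda+\delta(e_1e_2^T-e_2e_1^T).$$

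The number $\varphi_i=1-\lambda_i/\bar\lambda$ satisfies $|\varphi_i|\le1/\zeta$. The matrix $A_\star-\lambda_iK_\star$ is a direct sum of scalar blocks $-\varphi_i$ and one block with characteristic polynomial

$$g(z)=(z-\zeta\varphi_i)(z+\varphi_i)+\lambda_i^2\delta^2.$$

Since $g(\pm1)>0$ and $|g(0)|<1$, all blocks are Schur stable. They do not depend on $n$, so stability survives all perturbations of norm at most some $\kappa_0>0$ that depends only on the graph. Choose a rational $\kappa<\min\{1,\kappa_0/4\}$ and a rational $K_0$ with $\lambda_N\|K_0-K_\star\|_2\le\kappa_0/2$.

Given a PARTITION instance, obtain $A$ from Lemma 1 and Theorem 1. By Theorem 1(b), $K_0\in\mathcal K(A,I)$. Let the integer $T_0\ge1$ be the bound in Theorem 1(c), and set

$$T=2^{n^p}T_0,\qquad R=\operatorname{diag}(1,\varrho,\dots,\varrho),$$

where $\varrho>4\lambda_N^2N^3T^4$ is an integer of polynomial bit length. If $\Omega\neq\emptyset$, using only the first input gives $J^*_{\rm con}\le T_0$.

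Conversely, suppose that $J_{\rm con}(K)\le T$. Write $K=e_1K_1+K'$, where $K_1$ is the first row of $K$. By (1),

$$I\preceq P^i\preceq NT\,I,\qquad\|K'\|_2^2\le T/\varrho .$$

In the operator norm induced by $(x^TP^ix)^{1/2}$, equation (1) bounds $A-\lambda_iK$ by $1-1/(2NT)$. In the same norm, $\lambda_iK'$ is bounded by

$$\lambda_N\sqrt{NT}\sqrt{T/\varrho}<\frac1{2NT}.$$

Their sum $A-\lambda_ie_1K_1$ is therefore Schur stable for every $i$. Hence $\mathcal K(A,e_1)\neq\emptyset$, and so $\Omega\ne\emptyset$. ∎

The inner loop of [1, Algorithm 1] starts within a constant factor of the optimum and must reach additive accuracy $n\lambda_{\min}(Q)$. Without a condition on the agent, this task is also NP-hard. To see this, append to the instance above one unactuated state with zero dynamics and weight $\Gamma\ge J_{\rm con}(K_0)$. A gain $[K\ \ k]$ then costs at least $J_{\rm con}(K)+\Gamma$, with equality for $k=0$. Thus $[K_0\ \ 0]$ is within a factor two of the optimum, while additive accuracy $n+1$ separates the two cases of Theorem 3.

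## 4 A Federated Approximation Scheme Without Spectral Bounds

The instances of Section 3 have exponentially small stability margins. This section shows that a fixed margin permits a global design. The graph is now part of the input, and the model $(A,B)$ is known.

The polynomial $\det(zI-A+\lambda BK)$ has total degree at most $n$, and degree at most $m$ in $\lambda$. It therefore belongs to the affine space

$$\mathcal P=\Big\{\det(zI-A)+\sum_{k=1}^m\lambda^kf_k(z):\ f_k\in\mathbb R[z],\ \deg f_k\le n-k\Big\}.$$

**Assumption 2.** In suitable real state and input coordinates,

$$A=\operatorname{diag}(A_0,c_1,\dots,c_{m-1}),\qquad B=\begin{bmatrix}b&B_0\\0&I_{m-1}\end{bmatrix}.$$

Here $m\le n$, the single-input pair $(A_0,b)$ is controllable, and the scalars $c_j$ are distinct and are not eigenvalues of $A_0$.

For $m=1$, this is controllability. If $A$ has simple spectrum with at least $m-1$ real eigenvalues and $m\le n$, it holds for almost every $B$.

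**Lemma 2.** Under Assumption 2, for every $p\in\mathcal P$ there are real gains $K_\kappa$, $\kappa>0$, with $\det(zI-A+\lambda BK_\kappa)\to p$ coefficientwise as $\kappa\to0$. They are obtained by solving $m$ linear systems. If $m=1$ or $B_0=0$, the assignment is exact.

Appendix B contains the proof.

It remains to find $p\in\mathcal P$ such that every $p(\cdot,\lambda_i)$ is Schur. This becomes a least-squares problem once the traces of the first few closed-loop powers are known approximately, and these traces can be enumerated. For $\epsilon\in(0,1/2]$, put

$$L=\Big\lceil\frac1\epsilon\log\frac{8nN}\epsilon\Big\rceil,\qquad h=\frac1{8NL(L+1)},\qquad M=c_0nL^2,$$

where $c_0$ is a sufficiently large absolute integer.

Let $\Lambda$ be the set of distinct nonzero Laplacian eigenvalues. For $1\le k\le L$, choose a subset $\Lambda_k\subseteq\Lambda$ of size $\min\{k+1,|\Lambda|\}$ that maximizes the absolute Vandermonde determinant. Let $\Pi_k$ be the set of Lagrange interpolants on $\Lambda_k$ whose values there lie in $[-n,n]\cap h\mathbb Z$. For $p\in\mathcal P$, write $p_i(w)=w^np(1/w,\lambda_i)$, so that $p_i(0)=1$.

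**Algorithm 1: Federated consensus design by trace enumeration**

1. For each tuple $(\phi_1,\dots,\phi_L)\in\Pi_1\times\dots\times\Pi_L$:
   - **Server:** Broadcast the tuple.
   - **Client $i\in\{2,\dots,N\}$:** Form $\ell_i(w)=\sum_{k=1}^L\phi_k(\lambda_i)w^k/k$ and the degree-$M$ Taylor polynomial $g_i$ of $e^{\ell_i}$. Return the convex quadratic function
   $$\mathcal E_i(p)=\sum_{j\ge1}j^2\big(\text{coefficient of }w^j\text{ in }g_ip_i\big)^2 .$$
   - **Server:** Minimize $\sum_i\mathcal E_i(p)$ over $p\in\mathcal P$. If the minimum is at most $1/2$, keep a minimizer $p$ and go to Step 3.
2. If no tuple is accepted, report failure and stop.
3. Apply Lemma 2 to $p$, halve $\kappa$ until $r(K_\kappa)<1$, and return $K_\kappa$.

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 1 terminates, and any gain it returns is a consensus gain. It returns a gain whenever some $K^\circ$ satisfies $r(K^\circ)\le1-\epsilon$. It solves at most

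$$\exp\big(O(\epsilon^{-2}\log^3(nN/\epsilon))\big)$$

least-squares problems, each of size polynomial in $n$, $N$ and $1/\epsilon$. For $m=1$, the same bound holds for the total number of arithmetic operations, given the $\lambda_i$.

*Proof:* *(i) An accepted polynomial is stable.* If $\mathcal E_i(p)\le1/2$, the Cauchy–Schwarz inequality gives

$$|g_i(w)p_i(w)-1|\le\Big(\frac{\pi^2}6\cdot\frac12\Big)^{1/2}<1\qquad(|w|\le1).$$

Thus $p_i$ has no zero in the closed unit disc, and $p(\cdot,\lambda_i)$ is Schur. Stability is an open condition, so Step 3 terminates by Lemma 2.

*(ii) Some tuple is accepted.* Let $p^\circ=\det(zI-A+\lambda BK^\circ)$ and $\phi_k^\circ(\lambda)=\operatorname{Tr}(A-\lambda BK^\circ)^k$. Then $\deg\phi^\circ_k\le k$ and $|\phi_k^\circ(\lambda_i)|\le n(1-\epsilon)^k$. On the closed unit disc,

$$p_i^\circ(w)=\exp\Big(-\sum_{k\ge1}\phi_k^\circ(\lambda_i)\frac{w^k}k\Big).$$

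On $\Lambda$, the polynomial $\phi_k^\circ$ agrees with its interpolant at $\Lambda_k$. The Lagrange basis polynomials are ratios of Vandermonde determinants, so they are bounded by one on $\Lambda$. Rounding the values on $\Lambda_k$ therefore gives $\phi_k\in\Pi_k$ with $|\phi_k-\phi_k^\circ|\le(L+1)h$ on $\Lambda$. With $\phi_k=0$ for $k>L$,

$$\sum_{k\ge1}|\phi_k(\lambda_i)-\phi_k^\circ(\lambda_i)|\le L(L+1)h+\frac n\epsilon e^{-\epsilon L}\le\frac1{4N}.$$

For this tuple, $e^{\ell_i}p_i^\circ=e^{\psi_i}$ with $|\psi_i|,|\psi_i'|\le1/(4N)$ on the unit disc. Hence $|(e^{\ell_i}p_i^\circ)'|\le1/(2N)$ there.

On $|w|=1+1/L$, one has $|\ell_i|\le6nL$. By Cauchy's estimate, the $j$-th Taylor coefficient of $e^{\ell_i}$ has modulus at most $e^{6nL}2^{-j/L}$. Also, $|p_i^\circ|+|(p_i^\circ)'|\le(n+1)2^n$ on the unit circle, and $L\ge\log(8N)$. For large $c_0$, replacing $e^{\ell_i}$ by $g_i$ thus changes $(e^{\ell_i}p_i^\circ)'$ by at most $1/(2N)$ on that circle. Parseval's identity gives $\mathcal E_i(p^\circ)\le1/N^2$, so the tuple is accepted.

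*(iii) Counting.* There are at most $(2n/h+1)^{L(L+1)}$ tuples, and each $\Lambda_k$ is found by examining at most $N^{L+1}$ subsets. Both numbers obey the stated bound. For $m=1$, Step 3 is a single pole placement. ∎

Applying the algorithm to $(A/r,B)$ and multiplying its output by $r$ gives a gain with $r(K)<r$ whenever $\inf_Kr(K)<(1-\epsilon)r$. Any target rate that exceeds the optimum by a fixed factor can thus be reached with quasi-polynomially many least-squares problems.

## 5 Illustrative Examples

**Example 1: Stable modes cannot be discarded.** The three-node path has nonzero eigenvalues $1$ and $3$, so $\zeta=2$. Take

$$A=\begin{bmatrix}2.5&0\\1&0\end{bmatrix},\qquad B=e_1,\qquad K=\begin{bmatrix}1.3&0.3\end{bmatrix}.$$

The closed-loop polynomials are $z^2-1.2z+0.3$ and $z^2+1.4z+0.9$, and both are Schur. The unstable part alone admits no consensus gain, because $2.5>\zeta$. This explains why Theorem 2 is consistent with the criterion of [3].

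**Example 2: A second input can make the problem easy.** Suppose that the graph has exactly two distinct nonzero eigenvalues and that Assumption 2 holds with $m\ge2$. Then

$$\inf_Kr(K)=\frac{|\operatorname{Tr}A|}{n\zeta}.$$

Indeed, as $p$ ranges over $\mathcal P$, the coefficients of $z^0,\dots,z^{n-2}$ in $p(\cdot,\lambda_2)$ and $p(\cdot,\lambda_N)$ are arbitrary. The only restriction concerns the root sums $s_2$ and $s_N$:

$$\lambda_Ns_2-\lambda_2s_N=(\lambda_N-\lambda_2)\operatorname{Tr}A.$$

This identity gives the lower bound. The pair $(z-u)^n$, $(z+u)^n$ with $u=\operatorname{Tr}A/(n\zeta)$ satisfies it, and Lemma 2 gives the matching upper bound. On stars with at least three nodes, the single-input problem is therefore NP-hard, whereas these multi-input agents are consensusable exactly when $|\operatorname{Tr}A|<n\zeta$.

## 6 Conclusion

Static consensus design becomes NP-hard as soon as the real Laplacian spectrum contains two distinct nonzero values. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time design on such a graph must miss some consensusable agents. A polynomial-time global guarantee for policy optimization must likewise restrict the agent as well as the topology. Under Assumption 2, a fixed stability margin suffices for a quasi-polynomial global design on any graph satisfying Assumption 1.

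The reductions use binary data and exponentially small margins, and strong NP-hardness is not claimed. They also use the finiteness of the spectrum, so the complexity of stabilizing a whole interval of eigenvalues is not decided here. It is also left open whether Theorem 4 can be made polynomial for fixed $\epsilon$ or extended to all multi-input agents.

## Appendix A: Proof of Lemma 1

*Proof:* Let $W=\sum_kw_k\ge d$, and let $\delta_0>0$ be a sufficiently small absolute rational constant. Define

$$\delta=\frac{\delta_0}W,\qquad\eta=\frac{\delta^3}{W^3},\qquad y_k=1+\frac{k\delta}W,\qquad h_k=\eta w_k,$$

$$\Gamma_0=\prod_{k=1}^d(2y_k-1)^2\ge1,\qquad\Gamma_k=\frac{h_k^2}{y_k^2}\prod_{l\ne k}\Big(1-\frac{y_l}{y_k}\Big)^2 .$$

The windows $[y_k-3h_k,\,y_k+3h_k]$ are disjoint. The instance has

$$C=2\sum_ky_k+\frac\eta2,\qquad\theta=\frac14\min\{\eta,\delta\Gamma_1,\dots,\delta\Gamma_d\},$$

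and the following $3d+1$ constraints:

$$F\Big(\frac1{y_k}\Big)\in[(1-\delta)\Gamma_k,(1+\delta)\Gamma_k],\qquad F\Big(\frac1{y_k\pm3h_k}\Big)\in[(4-\delta)\Gamma_k,17\Gamma_k],\tag{7}$$

$$F(2)\in[(1-\eta)\Gamma_0,\,2\Gamma_0].\tag{8}$$

All data have polynomial bit length.

*Estimates.* Suppose that $x$ has two entries $y_k+\xi_kh_k$ and $y_k+\xi'_kh_k$ in each window, and that its other entries have sum $S\le7\eta W$. Evaluate $F_x$ at $1/y$, where $y=y_k+uh_k$ and $|u|\le3$.

The two factors from window $k$ give $h_k^2(u-\xi_k)(u-\xi_k')/y^2$. Since $|y_k-y_l|\ge\delta/W$, a factor from window $l\neq k$ equals $(1-y_l/y_k)(1+O(\eta W^2/\delta))$, and there are fewer than $2W$ such factors. The remaining factors have product $1+O(\eta W)$. As $\eta W^3/\delta=\delta^2$,

$$F_x\Big(\frac1{y_k+uh_k}\Big)=\Gamma_k(u-\xi_k)(u-\xi'_k)\big(1+O(\delta^2)\big).\tag{9}$$

Put $X=\sum_kh_k(\xi_k+\xi_k')$. Using $2y_k-1=1+O(\delta)$ and $\sum_kh_k=\eta W$ gives

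$$\sum_ix_i=2\sum_ky_k+X+S,\qquad\log\frac{F_x(2)}{\Gamma_0}=2X-S'+O(\delta_0\eta).\tag{10}$$

Here $S'=-\sum\log(1-2x_i)\ge0$, with the sum taken over the other entries.

*From a partition to an interpolant.* For $\omega\in\Omega$, take $\xi_k=\xi_k'=\omega_k$ and set the other entries to zero. Then $X=S=S'=0$. At $u=0$, the value of $(u-\omega_k)^2$ is $1$, and at $u=\pm3$ it is $4$ or $16$. By (9) and (10), all constraints hold with margin $\theta$. Thus $F_x\in\mathcal F(-\theta)$.

*From an interpolant to a partition.* Let $F_x\in\mathcal F(\theta)$. By (7), $F_x$ is positive at the three nodes of window $k$, and its value at the middle node is smaller than at both outer nodes. Since $F_x$ is real-rooted, $\log|F_x|$ is concave on every zero-free interval. Hence $F_x$ has a zero between the outer nodes. It has the same sign at both, so it has at least two zeros there, counted with multiplicity.

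Select two entries of $x$ in each window. The other entries have sum

$$S\le C+\theta-2\sum_k(y_k-3h_k)\le7\eta W,$$

so (9) and (10) apply. The constraints (7) now give

$$\xi_k\xi_k'=1+O(\delta),\qquad9-3|\xi_k+\xi'_k|+\xi_k\xi_k'\ge4-O(\delta).$$

Thus $|\xi_k+\xi_k'|\le2+O(\delta)$. Because $\xi_k,\xi_k'$ are real, also $|\xi_k+\xi'_k|\ge2\sqrt{\xi_k\xi_k'}\ge2-O(\delta)$. Consequently,

$$\xi_k+\xi_k'=2\omega_k+O(\delta)\qquad\text{for some }\omega_k\in\{\pm1\}.$$

Let $Z=\sum_k\omega_kw_k$, an integer. Then $X=2\eta Z+O(\delta_0\eta)$. The bound on $\sum_ix_i$ gives $X\le3\eta/4$, so $Z\le0$. Constraint (8), relaxed by $\theta$, gives $\log(F_x(2)/\Gamma_0)\ge-2\eta$. By (10), $4Z\ge-2-O(\delta_0)$, so $Z\ge0$. Hence $\omega\in\Omega$.

Finally, (9) gives

$$F_x\Big(\frac1{y_k-3h_k}\Big)-F_x\Big(\frac1{y_k+3h_k}\Big)=\Gamma_k\big(12\omega_k+O(\delta)\big).$$

Each $\omega_k$ is therefore the sign of a continuous function that does not vanish on $\mathcal F(\theta)$. The map $\Psi(F_x)=\omega$ is well defined and locally constant, and it sends the interpolant constructed from $\omega\in\Omega$ back to $\omega$. ∎

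## Appendix B: Proof of Lemma 2

*Proof:* Suppose first that $B_0=0$. Put $d_0=\det(zI-A_0)$, $d_j=z-c_j$ for $j\ge1$, and $a=d_0\cdots d_{m-1}$. Then

$$K(zI-A)^{-1}B=H(z)\operatorname{diag}(d_0,\dots,d_{m-1})^{-1},\qquad H=(H_{ji})_{0\le j,i\le m-1}.$$

By controllability of $(A_0,b)$, the entries of column $0$ of $H$ can be any polynomials of degree at most $n-m$. The other entries can be any constants.

Choose $H$ with $-1$ on the superdiagonal and zeros above it. The permutations that contribute to the determinant then have cycles on consecutive indices, and

$$\frac{\det(zI-A+\lambda BK)}{a(z)}=\sum_{\mathcal I}\ \prod_{[i,j]\in\mathcal I}\frac{\lambda^{j-i+1}H_{ji}}{d_i\cdots d_j}.$$

The sum runs over all families $\mathcal I$ of disjoint integer intervals in $\{0,\dots,m-1\}$, including the empty family. The coefficient of $\lambda^k$ in the determinant is therefore

$$a(z)\sum_{i=0}^{m-k}\frac{H_{i+k-1,\,i}}{d_i\cdots d_{i+k-1}}\tag{11}$$

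plus a polynomial of degree at most $n-k$ that involves only intervals with fewer than $k$ elements.

Expression (11) is a linear map from $(n-m+1)+(m-k)=n-k+1$ real parameters to the polynomials of degree at most $n-k$. This map is injective. If the sum vanishes, inspecting the poles $c_{m-1},\dots,c_k$ in that order shows that the terms $i=m-k,\dots,1$ vanish, and then so does the term $i=0$. The map is hence bijective. Solving successively for $k=1,\dots,m$ gives a gain $K$ that assigns $p$ exactly.

For general $B_0$, keep this $K$ and set

$$S_\kappa=\operatorname{diag}(I_{n-m+1},\kappa I_{m-1}),\qquad T_\kappa=\operatorname{diag}(1,\kappa I_{m-1}),\qquad K_\kappa=T_\kappa KS_\kappa^{-1}.$$

Then

$$S_\kappa^{-1}(A-\lambda BK_\kappa)S_\kappa=A-\lambda\begin{bmatrix}b&\kappa B_0\\0&I_{m-1}\end{bmatrix}K,$$

whose characteristic polynomial tends to $p$ as $\kappa\to0$. ∎
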